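# The Nonconvex Variational Model for Cauchy Noise under Wide Gaussian Blur: Uniqueness and an Exact Count of Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total variation (TV) deblurring model with the exact, nonconvex Cauchy data term on a periodic grid of $n$ pixels. We assume that the original image is bounded by a fixed multiple of the noise scale $\gamma$, that the blur is Gaussian of width $w\le\sqrt n$ pixels, and that the fidelity parameter $\lambda$ satisfies $(\log n)^{50}/w\le 2\gamma/\lambda\le w/(\log n)^{50}$. We prove that, with probability tending to one, the global minimizer is unique and every other critical point is a constant image located near an extreme outlier. The number of nonglobal local minimizers converges in distribution to a Poisson variable of mean $1/\pi$. With the same probability, the proximal gradient method started from zero converges to the global minimizer, so no convexification is needed. In contrast, without blur or with a blur of fixed width, the model has exponentially many local minimizers with high probability when $\lambda/\gamma$ is fixed and large enough.

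**Key words.** Cauchy noise, image deblurring, total variation, nonconvex optimization, critical points, Kac–Rice formula.

**AMS subject classifications.** 68U10, 94A08, 90C26, 49J52, 62G08

## 1. Introduction

A variational restoration method needs a data term that matches the noise and an energy that can be minimized. For impulsive noise these requirements often conflict, because the negative log-likelihood is not convex. Cauchy noise is a basic example.

We work on the periodic grid $\Omega=(\mathbb Z/N\mathbb Z)^2$ with $n=N^2$ pixels. The observed image is $f=Ku^*+v$. Here $u^*$ is a deterministic image and the $v_i$ are independent with density $\gamma/(\pi(\gamma^2+t^2))$. The operator $K$ is convolution with the Gaussian $e^{-|j|^2/(2w^2)}$, $j\in\mathbb Z^2$, periodized and normalized to have sum one.

Sciacchitano, Dong, and Zeng [18] combined the TV regularization of [17] with the Cauchy likelihood and obtained the model

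$$
\min_u\ J(u)+\frac\lambda2\sum_{i\in\Omega}\log\Big(\gamma^2+\big((Ku)_i-f_i\big)^2\Big),\qquad J(u)=\sum_{i\in\Omega}|(\nabla u)_i|, \tag{1.1}
$$

where $\nabla=(\nabla_1,\nabla_2)$ consists of forward differences. To obtain uniqueness and a convergent algorithm, they added to the data term the penalty

$$
\mu\|Ku-u_0\|_2^2,\qquad 8\mu\gamma^2\ge1, \tag{1.2}
$$

with $u_0$ the median filtered image. This changes the estimator. Mei, Dong, Huang, and Yin [11] returned to (1.1), reported better reconstructions, and proved that an alternating direction method converges to a stationary point under suitable conditions. More recent algorithms tested on Cauchy noise include [8, 14]. Convergence to a stationary point leaves open whether (1.1) has been solved. The global methods of [7, 15] need a pixelwise data term and do not cover blur.

In statistics, Loh [9], Mei, Bai, and Montanari [12], and Zhang et al. [20] proved uniqueness of stationary points for nonconvex robust regression; see also [5] for error bounds. These results use a bounded parameter set and a design that is well conditioned, at least on sparse vectors. Neither is available in (1.1), where $K$ is exponentially ill-conditioned. Moreover, for nonsmooth problems a good expected energy need not give a good empirical one [19]. For a single unconstrained location parameter, Reeds [16] proved that the number of false local maxima of the Cauchy likelihood is asymptotically Poisson with mean $1/\pi$.

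In this paper we determine all critical points of (1.1). We fix $B>0$ and assume

$$
\|u^*\|_\infty\le B\gamma,\qquad w\le N,\qquad \frac{(\log n)^{50}}{w}\le\frac{2\gamma}{\lambda}\le\frac{w}{(\log n)^{50}}. \tag{1.3}
$$

No sparsity, smoothness, source condition, or bound on $J(u^*)$ is assumed. For fixed $\lambda$ and $\gamma$, a blur of polylogarithmic width is enough. Let $Z$ be the number of pixels with $|f_i|>2\gamma n$. Theorem 4.4 states that, with probability $1-O(1/\log n)$,

$$
\text{the energy in (1.1) has exactly } 1+2Z \text{ critical points and } 1+Z \text{ local minimizers.}
$$

One of these points is the global minimizer. The others are constant images with gray levels of magnitude at least $\gamma n$. On this event, any algorithm that returns a nonconstant critical point has solved (1.1). Since $Z$ is asymptotically Poisson with mean $1/\pi$, the law of Reeds holds unchanged for this nonsmooth problem with $n$ unknowns.

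The result does not come from local convexity of the data term, whose Hessian at $u^*$ has about $n/2$ negative eigenvalues. The proof has two main parts.

First, we show that a critical point is, after blurring, either uniformly close to $Ku^*$ or very far from it at every pixel. This uses test functions adapted to the Gaussian and an iteration over scales, in the style of large-scale regularity theory [2].

Second, we count the close critical points in expectation, as in the Kac–Rice approach to empirical risks [1, 10], using Minty's parametrization [13] of the subdifferential. A comparison of determinants bounds this count by the count for a quadratically penalized model. Thus the convexification idea of [18] is used in the proof, but not in the model. The analysis of the constant critical points follows the mechanism found in [16].

The result is asymptotic. The exponent $50$ is not optimized, and (1.3) does not cover the image sizes used in the experiments of [18].

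Section 2 contains the estimates for the blur and the noise. In Section 3 we locate the critical points. In Section 4 we prove the main theorem and its consequence for a numerical method. Section 5 treats denoising and narrow blur, and Section 6 concludes.

## 2. Cauchy noise modeling

We divide all images by $\gamma$, so that the $v_i$ are standard Cauchy variables. Up to a positive factor and an additive constant, the energy in (1.1) becomes

$$
E(u)=\alpha J(u)+\sum_i\rho\big((Ku)_i-f_i\big),\qquad \rho(t)=\log(1+t^2),\qquad \alpha=\frac{2\gamma}{\lambda}. \tag{2.1}
$$

The function $\psi(t)=\rho'(t)=2t/(1+t^2)$ is applied to images pixelwise. It satisfies $|\psi(t)|\le\min(1,2/|t|)$ and $|\psi'(t)|\le2/(1+t^2)$.

Until the end of Section 4 we assume (1.3) and that $n$ is large. We set

$$
\ell=\log n,\quad \varepsilon=\ell^{-17},\quad \delta=\ell^{-18},\quad \Lambda=\ell^{26},\quad \kappa=\ell/w,\quad M_0=w^2/\Lambda .
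$$

Note that (1.3) implies $w\ge\ell^{50}$. The positive constants $C,c$ depend only on $B$. The symbol $\tau$ denotes a deterministic quantity that is $O(n^{-a})$ for every $a$, uniformly under (1.3). All three may change from line to line.

### 2.1. The blurring operator

Rectangles in $\Omega$ are products of cyclic intervals. For an integer $L\le N$, let $W$ range over the $n$ translates of an $L\times L$ square, and define

$$
\|a\|_{[L]}=\max_W\sum_{i\in W}|a_i|,\qquad \|a\|^*_L=L^{-2}\sum_W\max_W|a|.
$$

Each pixel lies in $L^2$ of these translates, so

$$
\|ab\|_1\le\|a\|_L^*\,\|b\|_{[L]},\qquad \|a\|_\infty\le\|a\|_L^*. \tag{2.2}
$$

By Poisson summation, the symbol $\hat k$ of $K$ is positive, so $K$ is invertible. On $[-\pi,\pi]^2$ we have $\hat k(\xi)=e^{-w^2|\xi|^2/2}+O(\tau)$.

Fix a smooth even function $s$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $S$ be the Fourier multiplier $s(\xi/\kappa)$. In each of the norms $\|\cdot\|_{[L]}$, $\|\cdot\|_L^*$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$, a convolution is bounded by the $1$-norm of its kernel. Hence, in these norms,

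$$
\|Ka\|\le\|a\|,\quad \|\nabla Ka\|\le Cw^{-1}\|a\|,\quad \|a-Ka\|\le Cw\|\nabla a\|,\quad \|Sa\|\le C\|a\|. \tag{2.3}
$$

If the spectrum of $a$ lies in $|\xi|\le\nu\le1$, the same argument applied to the multiplier $s(\xi/\nu)$ gives

$$
\|\nabla a\|\le C\nu\|a\|,\qquad \|\partial^\beta a\|\le(C\nu)^{|\beta|}\|a\|. \tag{2.4}
$$

Here $\beta$ is a multi-index, and $\partial^\beta$ differentiates the trigonometric interpolant.

For an image $u$ we always write

$$
h=K(u-u^*),\qquad z=u-Su^*.
$$

Then $Ku-f=h-v$, $\|h-Kz\|_\infty\le\tau$, and $\|\nabla Su^*\|_\infty\le C\kappa$.

For a rectangle $U$ with both sides at least $w$, we have

$$
\operatorname{osc}_Ua\le2O_U(a),\qquad O_U(a):=\sum_{i\in U}\big(w^{-1}|\nabla a|_i+|\nabla_1\nabla_2a|_i\big). \tag{2.5}
$$

Indeed, the variation of $a$ along one row is at most the average variation of the rows plus $\sum_U|\nabla_1\nabla_2a|$, and the same holds for columns. By (2.3), every $L\times L$ square $W$ satisfies

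$$
O_W(Ka)\le Cw^{-1}\|\nabla a\|_{[L]}. \tag{2.6}
$$

Let $m=\lfloor w/\ell^2\rfloor$ and $d=\lceil\ell\rceil$. Partition $\Omega$ into rectangular *blocks* $Q$ with sides between $m$ and $2m$. Let $V$ be the space of images that are, on each block, polynomials of degree at most $d$ in each variable. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

**Lemma 2.1.** *(a) If $\|a\|_\infty\le 2n^3$, there is $P\in V$ with $\|Ka-P\|_\infty\le\tau$. In particular, $\|\Pi Ka\|_2\le\tau_0$, for a fixed quantity $\tau_0$ of type $\tau$.*

*(b) If $P\in V$, then $|P|\ge\frac12\max_Q|P|$ on at least $cw^2\ell^{-8}$ pixels of each block $Q$. In particular, $\|P\|_\infty^2\le\theta\|P\|_2^2$ with $\theta=\ell^{-90}$.*

*Proof.* The modes with $|\xi|>\kappa$ contribute $O(\tau)$ to $Ka$. On a block, each other mode differs from its Taylor polynomial of degree $d$ by at most $(3/\ell)^{d+1}=O(\tau)$. This proves (a).

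For (b), Markov's inequality for polynomials bounds the gradient of $P$ on the convex hull of $Q$ by $Cd^2/m$ times the maximum of $|P|$ there. So $|P|$ is at least half of that maximum on a square of side $cm/d^2$, which contains at least $cw^2\ell^{-8}$ pixels. ∎

We call $L$ a *scale* if $L=N$ or if $L$ is an integer in $[w\ell^3,N)$. Fix a nonnegative Schwartz function $\chi_0$ on $\mathbb R^2$ with $\chi_0\ge1$ on $[-2,2]^2$ and with Fourier transform supported in the unit disk.

For a scale $L<N$ and an $L\times L$ square $W$ with corner $j_0$, let $\chi$ be the periodization of $\chi_0((\cdot-j_0)/L)$, and put $\omega=K\chi$. For $L=N$, put $\chi=\omega=1$. We call these functions the *weights* of $W$. They are nonnegative, and

$$
\chi,\omega\ge\tfrac12\ \text{ on }W,\qquad \|\chi\|_L^*+\|\omega\|_L^*\le C,\qquad \operatorname{spec}\chi\subset\{|\xi|\le1/L\}. \tag{2.7}
$$

### 2.2. Estimates for the noise

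Let $q(t,x)=t\,\psi(t-x)$. Writing $q(t,x)=(t-x)\psi(t-x)+x\psi(t-x)$, we see that

$$
-|x|\,|\psi(t-x)|\le q(t,x)\le2+|x|,\qquad |q(t,x)|\le|t|,\qquad |\partial_tq(t,x)|\le C(1+|x|). \tag{2.8}
$$

The Poisson integral formula gives $\mathbb E\rho(t-v_i)=\log(4+t^2)$ and $\mathbb E(1+(t-v_i)^2)^{-1}=2/(4+t^2)$. Therefore

$$
\mathbb Eq(t,v_i)=\frac{2t^2}{4+t^2}\ge\frac25\min(t^2,1),\qquad \mathbb Eq(t,v_i)^2\le8,\qquad \mathbb E\psi'(v_i)=\frac12. \tag{2.9}
$$

We use the inequalities of Chernoff, Hoeffding, and Bernstein in their standard forms [4].

**Lemma 2.2.** *With probability at least $1-C/\ell$, the following properties hold.*

*(N1) $\|v\|_\infty\le n\ell$.*

*(N2) For every rectangle $U$, every $M\ge2$, and every interval $I$ of length $b\ge1$,*

$$
\#\{i\in U:|v_i|>M\}\le C\Big(\frac{|U|}M+\ell\Big),\qquad
\#\{i\in U:|v_i|>M,\ v_i\in I\}\le C\Big(\frac{|U|b}{M^2}+\ell\Big).
$$

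*(N3) For every weight $\omega$, every block $Q$, and every $P\in V$ with $\|P\|_\infty\le n^4$,*

$$
\sum_{i\in Q,\ |v_i|\le M_0}\omega_i\,q(P_i,v_i)\ge\frac25\sum_{i\in Q}\omega_i\min(P_i^2,1)-3\delta|Q|\max_Q\omega .
$$

*(N4) $\sum_i\psi'(v_i)P_i^2\ge\frac25\|P\|_2^2$ for all $P\in V$.*

*Proof.* Property (N1) follows from a union bound.

A binomial variable exceeds $C(\text{mean}+\ell)$ with probability at most $n^{-10}$. Apply this to all $U$, and to all integer values of $M$ and of the endpoints of $I$ that are bounded by $2n\ell$. There are at most $n^6$ choices. Rounding and (N1) then give (N2).

For (N3), fix $\omega,Q,P$ and normalize $\max_Q\omega=1$. By (2.8) and (2.9), the summands $\omega_iq(P_i,v_i)1_{\{|v_i|\le M_0\}}$ are bounded by $2+M_0$ and have second moments at most $8$. By the Cauchy–Schwarz inequality, the truncation changes each mean by at most $CM_0^{-1/2}\le\delta$. Bernstein's inequality bounds the probability of a deviation $\delta|Q|$ by

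$$
2\exp\big(-c\min(\delta^2|Q|,\ \delta|Q|/M_0)\big)\le2e^{-c\ell^4}.
$$

The admissible polynomials on $Q$ have an $n^{-2}$-net in the maximum norm with at most $(Cn^6)^{(d+1)^2}\le e^{C\ell^3}$ elements. Take a union bound over the net, the blocks, and the at most $n^2$ weights. By (2.8), passing from the net to all $P$ costs less than $\delta|Q|$.

For (N4), choose an orthonormal basis of the polynomials on each block. For two basis elements $P,P'$, Lemma 2.1 gives $\sum_iP_i^2P_i'^2\le\theta$. By Hoeffding's inequality,

$$
\Big|\sum_i\big(\psi'(v_i)-\tfrac12\big)P_iP_i'\Big|\le\ell\sqrt\theta
$$

except with probability $2e^{-c\ell^2}$. After a union bound, each block matrix differs from $\frac12\mathrm{Id}$ by at most $(d+1)^2\ell\sqrt\theta=o(1)$ in operator norm. ∎

The next estimate applies to images of polynomial size. It shows that an image can gain little from the outliers without paying for the gain in total variation.

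**Proposition 2.3.** *Assume (N1)–(N4), and let $\|u\|_\infty\le n^3$. For a scale $L$, put $\underline h_L=\max_W\min_W|h|$, where $W$ ranges over the $L\times L$ squares. Every weight $\omega$ of scale $L$ satisfies*

$$
\sum_i\omega_iq(h_i,v_i)\ge\frac25\sum_i\omega_i\min(h_i^2,1)-C\Big(\delta L^2+\ell^{-1}\alpha\|\nabla z\|_{[L]}+\Lambda\underline h_L\Big).
$$

*Proof.* For each $i\in Q$, the block $Q$ is covered by the four $L\times L$ squares with a corner at $i$. Hence $\sum_Q|Q|\max_Q\omega\le4L^2\|\omega\|_L^*\le CL^2$. By Lemma 2.1(a) and (N3), the pixels with $|v_i|\le M_0$ give the main term, with an error $C\delta L^2$.

By (2.2), it remains to bound the sum of the negative parts $q(h_i,v_i)_-$ over the pixels with $|v_i|>M_0$ in one $L\times L$ square $W$.

Let $M=2^jM_0\le L^2/\Lambda$ with $j\ge0$, and consider the class of pixels with $M<|v_i|\le2M$. Divide $W$ into rectangles $U$ with sides between $\sqrt{M\Lambda}$ and $4\sqrt{M\Lambda}$. These sides are at least $w$. By (N2), each $U$ contains at most $C\Lambda$ pixels of the class.

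If $|h_i-v_i|>M/\Lambda$, then $q(h_i,v_i)_-\le4\Lambda$ by (2.8). For the other pixels of the class, $v_i$ lies in one interval of length $\operatorname{osc}_Uh+2M/\Lambda$. By (N2), their number is at most $C(\ell+\Lambda M^{-1}\operatorname{osc}_Uh)$, and each contributes at most $2M$. Since $\Lambda^2\le M_0$, the contribution of the class in $U$ is at most

$$
C\big(\Lambda^2+M\ell+\Lambda\operatorname{osc}_Uh\big)\le C\big(\ell|U|/\Lambda+\Lambda O_U(h)\big).
$$

There are at most $C\ell$ classes. The remaining pixels have $|v_i|>L^2/\Lambda$, so there are at most $C\Lambda$ of them in $W$. Each contributes at most $|h_i|\le\underline h_L+2O_W(h)$. The total is therefore at most

$$
C\big(\ell^2L^2/\Lambda+\ell\Lambda\,O_W(h)+\Lambda\underline h_L\big).
$$

We conclude by (2.6), since $\ell^2/\Lambda\le\delta$ and $\ell\Lambda/w\le\alpha/\ell$. ∎

## 3. Critical points of the variational model

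An image $u$ is *critical* if $0\in\alpha\partial J(u)+K\psi(Ku-f)$. Equivalently, all one-sided directional derivatives of $E$ at $u$ are nonnegative. Every local minimizer is critical.

We call $u$ *almost critical* if $\|u\|_\infty\le n^3$ and the same set contains a vector $e$ with $\|e\|_2\le n^{-5}$. In either case there is a field $p$ with $|p_i|\le1$ and $p_i\cdot(\nabla u)_i=|(\nabla u)_i|$ such that

$$
\alpha\langle p,\nabla\phi\rangle+\langle\psi(h-v),K\phi\rangle=\langle e,\phi\rangle\qquad\text{for all }\phi, \tag{3.1}
$$

with $e=0$ in the critical case.

### 3.1. Existence and a first bound

Since $K$ is invertible, $E$ is coercive and has a global minimizer.

**Lemma 3.1.** *Under (N1), every critical point and every image with $E(u)\le n\ell$ satisfies $\|u\|_\infty\le n^3$.*

*Proof.* We use $\operatorname{osc}u\le2J(u)$ and $1/\alpha\le\sqrt n$.

For a critical point, (3.1) with $\phi=u-u^*$ and (2.8) give $\alpha J(u)\le\alpha J(u^*)+\|v\|_1$. Thus $J(u)\le Cn^{5/2}\ell$. Taking $\phi=1$ gives $\sum_i\psi((Ku)_i-f_i)=0$. Hence $\min u\le\|f\|_\infty$ and $\max u\ge-\|f\|_\infty$, and the bound follows.

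If $E(u)\le n\ell$, then $J(u)\le n^{3/2}\ell$, and $|(Ku)_i-f_i|\le\sqrt n$ for some $i$. The bound follows again. ∎

### 3.2. Localized test functions

Multiplication by a cutoff does not commute with $K$. For the Gaussian, the defect can be corrected at a small cost in total variation.

**Lemma 3.2.** *Let $\chi,\omega$ be the weights of a square of scale $L<N$, and let $\|z\|_\infty\le2n^3$. There is an image $\phi$ with*

$$
\|K\phi-\omega Kz\|_\infty\le\tau,\qquad \|\phi\|_1\le C\|z\|_{[L]},\qquad \|\nabla\phi-\chi\nabla z\|_1\le\frac{C\ell^2}{L}\|z\|_{[L]}.
$$

*Proof.* Define

$$
\phi=\chi z+r,\qquad r=\sum_{\beta\ne0}\frac{(-w^2)^{|\beta|}}{\beta!}\,(\partial^\beta\chi)\,(\partial^\beta Sz).
$$

By (2.2)–(2.4) and (2.7),

$$
\|r\|_1\le C\sum_{\beta\ne0}\frac{(Cw^2\kappa/L)^{|\beta|}}{\beta!}\|z\|_{[L]}\le\frac{Cw\ell}{L}\|z\|_{[L]}.
$$

The spectrum of $r$ lies in $|\xi|\le3\kappa$, so $\|\nabla r\|_1\le C\ell^2L^{-1}\|z\|_{[L]}$. The discrete product rule gives $\|\nabla(\chi z)-\chi\nabla z\|_1\le CL^{-1}\|z\|_{[L]}$. These bounds prove the last two claims.

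The construction is bilinear in $\chi$ and $z$. For the modes $\chi=e^{\mathrm i\zeta\cdot x}$, $|\zeta|\le1/L$, and $z=e^{\mathrm i\xi\cdot x}$, it gives

$$
\phi=\Big[1+s(\xi/\kappa)\big(e^{w^2\zeta\cdot\xi}-1\big)\Big]e^{\mathrm i(\xi+\zeta)\cdot x}.
$$

The bracket is bounded, because $w^2|\zeta||\xi|\le1$ for $|\xi|\le2\kappa$. If $|\xi|\le\kappa$, the coefficient of $K\phi$ is

$$
\hat k(\xi+\zeta)e^{w^2\zeta\cdot\xi}=\hat k(\zeta)\hat k(\xi)+O(\tau).
$$

If $|\xi|>\kappa$, both $\hat k(\xi+\zeta)$ and $\hat k(\xi)$ are $O(\tau)$. Summing over at most $n^2$ pairs of modes proves the first claim. ∎

### 3.3. A dichotomy

Put $H=n\ell^{-44}$. We call an image *near* if $\|h\|_\infty\le1/\ell$, and *far* if $\min_\Omega|h|>H$.

**Proposition 3.3.** *Under (N1)–(N4), every almost critical image is near or far.*

*Proof.* For a scale $L$, let

$$
\mathcal E_L=\big\|\min(h^2,1)+\alpha|\nabla z|\big\|_{[L]}.
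$$

Fix a square $W$ of this scale. In (3.1), take $\phi$ from Lemma 3.2 if $L<N$, and take $\phi=z$ if $L=N$. We have $|\langle e,\phi\rangle|\le C/n$. Also $p_i\cdot(\nabla z)_i\ge|(\nabla z)_i|-C\kappa$ and $\alpha\kappa\le\delta$. Therefore

$$
\sum_i\omega_iq(h_i,v_i)+\alpha\sum_i\chi_i|(\nabla z)_i|\le C\delta L^2+\alpha\|\nabla\phi-\chi\nabla z\|_1 .
$$

Apply Proposition 2.3 and (2.7), take the maximum over $W$, and absorb the term $C\ell^{-1}\mathcal E_L$ on the left. We obtain

$$
\mathcal E_L\le C\Big(\delta L^2+\Lambda\underline h_L+1_{\{L<N\}}\,\frac{\alpha\ell^2}{L}\|z\|_{[L]}\Big). \tag{3.2}
$$

Suppose that $u$ is not far. We prove by downward induction that $\mathcal E_L\le\varepsilon L^2$ at every scale. For $L=N$ this follows from (3.2), since $\Lambda\underline h_N\le\Lambda H=\delta n$ and $\delta=\varepsilon/\ell$.

Let $L<N$ be a scale and assume the claim for $L+1$. Then $\mathcal E_L\le4\varepsilon L^2$. In each $L\times L$ square $W$, at most $4\varepsilon L^2$ pixels have $|h_i|\ge1$. In particular $\underline h_L\le1$, and so $\Lambda\underline h_L\le\delta L^2$.

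A subset $A\subset W$ with $|A|\le|W|/2$ has at least $c|A|^{1/2}$ boundary edges inside $W$ [3]. Apply this to the level sets of $a=(|h|-1)_+$. The coarea formula and Minkowski's inequality give $(\sum_Wa_i^2)^{1/2}\le C\sum_W|\nabla h|_i$. By the Cauchy–Schwarz inequality,

$$
\|h\|_{[L]}\le L^2+C\sqrt\varepsilon\,L\|\nabla h\|_{[L]}.
$$

Since $z=(z-Kz)+h+O(\tau)$, (2.3) now yields

$$
\|z\|_{[L]}\le CL^2+C(w+\sqrt\varepsilon\,L)\|\nabla z\|_{[L]}.
$$

Consequently,

$$
\frac{\alpha\ell^2}L\|z\|_{[L]}\le C\alpha\ell^2L+C\ell^2(\ell^{-3}+\sqrt\varepsilon)\,\varepsilon L^2\le C\delta L^2 .
$$

Then (3.2) gives $\mathcal E_L\le C\delta L^2\le\varepsilon L^2$, which closes the induction.

The smallest scale is at most $2w\ell^3$, and every block lies in a square of that scale. Lemma 2.1 thus implies

$$
cw^2\ell^{-8}\min(\|h\|_\infty^2,1)\le4\varepsilon w^2\ell^6+\tau .
$$

Hence $\|h\|_\infty\le C\ell^{-3/2}\le1/\ell$. ∎

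### 3.4. The far critical points

In the units of (2.1), $Z=\#\{i:|f_i|>2n\}$.

**Proposition 3.4.** *With probability at least $1-C/\ell$, every far image has $E(u)>n\ell$, and there are exactly $2Z$ far critical points. They are constant images. Each pixel $j$ with $|f_j|>2n$ gives two of them, with gray levels within $5\ell$ of $f_j$. One of the two is a strict local minimizer, and the other is not a local minimizer.*

*Proof.* Assume (N1) and (N2). All but $C\ell^{44}$ pixels have $|v_i|\le H/2$. Hence every far image satisfies

$$
E(u)\ge2(n-C\ell^{44})\log(H/2)>n\ell,\qquad \|\psi(h-v)\|_1\le C\ell^{44}. \tag{3.3}
$$

By (2.5) and (2.6),

$$
\operatorname{osc}Ku\le Cw^{-1}J(u)\le C\ell^{-50}\alpha J(u). \tag{3.4}
$$

If $u$ is far and critical, take $\phi=u-(Ku)_0$ in (3.1), where $0$ is a fixed pixel. This gives $\alpha J(u)\le C\ell^{-6}\alpha J(u)$, so $u$ is a constant $t$. Taking $\phi=1$ shows that $\Phi'(t)=0$, where

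$$
\Phi(t)=\sum_i\rho(t-f_i).
$$

Conversely, let $|t|\ge n$. By (3.3), (3.4), and the mean value theorem, all $u$ close to the constant image $t$ satisfy

$$
E(u)\ge\Phi\big((Ku)_0\big)+\tfrac\alpha2J(u).
$$

So the constant $t$ is critical for $E$ if $\Phi'(t)=0$. It is a strict local minimizer of $E$ if it is one of $\Phi$. It is not a local minimizer of $E$ if it is a strict local maximizer of $\Phi$. It remains to find the zeros of $\Phi'$ with $|t|\ge H/2$.

Let $\mathcal I=\{i:|f_i|>n^{0.9}\}$. The density of $f_i$ is at most $C/(1+t^2)$. By first moment bounds, the following hold with probability at least $1-C/\ell$:

- $1\le|\mathcal I|\le n^{0.2}$;
- the values $f_i$, $i\in\mathcal I$, are at mutual distance at least $n^{0.6}$;
- no $|f_i|$ lies within $2n/\ell$ of $2n$.

The expected number of pairs violating the second property is at most $Cn^{2+0.6-2.7}$. For the lower bound in the first, independence gives $\mathbb P(\mathcal I=\emptyset)\le e^{-cn^{0.1}}$.

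Let $H/4\le|t|\le3n\ell$, and let $j\in\mathcal I$ minimize $|t-f_j|$. Write $\Phi'(t)=\psi(t-f_j)+b(t)$. Each $i\notin\mathcal I$ contributes $(2/t)(1+O(n^{-0.05}))$ to $b$, and the other indices contribute $O(n^{-0.4})$ in total. Using also $|\psi'(x)|\le2/x^2$, we get

$$
b(t)=\frac{2n}{t}\big(1+O(n^{-0.05})\big),\qquad |b'(t)|\le n^{-1/2}. \tag{3.5}
$$

A zero of $\Phi'$ satisfies $|t|\le\|f\|_\infty\le2n\ell$. Hence $|b(t)|\ge1/(2\ell)$, which forces $|t-f_j|\le4\ell$.

Consider the interval $|t-f_j|\le5\ell$. If $|f_j|<2n$, then $|b|>1$ on it, and there is no zero. Let $f_j>2n$; the negative case is symmetric. On this interval,

$$
\frac1{2\ell}\le b\le1-\frac1{2\ell}.
$$

Put $x=t-f_j$. Then $\Phi'$ is positive for $x\ge0$ and at $x=-5\ell$, and it is negative at $x=-1$. At any zero,

$$
|\psi'(x)|=\frac{2\sqrt{1-\psi(x)^2}}{1+x^2}\ge c\ell^{-5/2}.
$$

By (3.5), $\Phi''$ has the sign of $\psi'(x)$ at that zero. So there is exactly one zero with $-1<x<0$, a strict local minimum. There is also exactly one with $-5\ell<x<-1$, a strict local maximum. ∎

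## 4. Uniqueness of the near critical point

We now use the blurred image $g=Ku$ as the variable and write $g^*=Ku^*$. The function $R(g)=\alpha J(K^{-1}g)$ is finite and convex, and $u$ is critical exactly when

$$
\psi(f-g)\in\partial R(g). \tag{4.1}
$$

Let $\mathcal A$ be the set of pairs $(f,g)$ such that (4.1) holds, $v=f-g^*$ satisfies (N1) and (N4), and

$$
\|g-g^*\|_\infty\le1/\ell,\qquad \|\Pi g\|_2\le\tau_0 .
$$

This set is compact. By Lemmas 2.1 and 3.1, under (N1) and (N4) every near critical point gives a pair in $\mathcal A$. In Sections 4.1 and 4.2, the only property of $R$ that we use is convexity.

### 4.1. A quadratic penalty

The first lemma shows that a penalty on $\Pi g$ makes the data term convex around $g^*$. At a near critical point this penalty is of size $\tau$.

**Lemma 4.1.** *Assume (N4). If $\|r-v\|_\infty\le2/\ell$ and $D=\operatorname{diag}(\psi'(r_i))$, then*

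$$
D+27\,\Pi\succeq\tfrac16\mathrm{Id}.
$$

*Proof.* Since $\psi''$ is bounded, (N4) gives $\langle DP,P\rangle\ge\frac13\|P\|_2^2$ for $P\in V$. Also $\|D\|\le2$. For $x=P+y$ with $y=\Pi x$,

$$
\langle Dx,x\rangle\ge\tfrac13\|P\|_2^2-4\|P\|_2\|y\|_2-2\|y\|_2^2\ge\tfrac16\|x\|_2^2-27\|y\|_2^2. \qquad∎
$$

We will invert $\psi$, so we must stay away from the zeros $\pm1$ of $\psi'$. Let $\mathcal A_0$ be the compact set of pairs in $\mathcal A$ with $\big||f_i-g_i|-1\big|\ge n^{-2}$ for all $i$.

**Lemma 4.2.** *The probability that $(f,g)\in\mathcal A\setminus\mathcal A_0$ for some $g$ is at most $C/n$.*

*Proof.* Let $(f,g),(f',g')\in\mathcal A$, where $f'$ differs from $f$ only at the pixel $i$, by an amount $t$. Put $x=g'-g$. The monotonicity of $\partial R$ and Lemma 4.1, integrated along the segment from $g$ to $g'$, give

$$
0\le\langle\psi(f'-g')-\psi(f-g),x\rangle\le-\tfrac16\|x\|_2^2+27\|\Pi x\|_2^2+2|t||x_i|.
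$$

We have $\|\Pi x\|_2\le2\tau_0$. By Lemma 2.1(b), $x_i^2\le2\theta\|x\|_2^2+8\tau_0^2$. Together these imply

$$
|x_i|\le24\theta|t|+C\tau_0\le|t|/2+C\tau_0 .
$$

Suppose that $f_i-g_i$ and $f_i'-g_i'$ are both within $n^{-2}$ of $1$. Then $|t|\le2n^{-2}+|x_i|$, and so $|t|\le5n^{-2}$. Thus, given the other coordinates of $f$, the values of $f_i$ for which this occurs form a set of diameter at most $5n^{-2}$. The same holds at $-1$. The density of $f_i$ is bounded, so Fubini's theorem and a sum over $i$ finish the proof. ∎

### 4.2. Counting critical points

We use the area formula [6] in the following form. If $F$ is a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, $Y$ is a compact subset of its domain, and $\varphi\ge0$ is Borel, then

$$
\int_Y\varphi(F(y))\,|\det F'(y)|\,dy=\int\varphi(f)\,\#\{y\in Y:F(y)=f\}\,df. \tag{4.2}
$$

**Proposition 4.3.** *Let $\mathcal N(f)=\#\{g:(f,g)\in\mathcal A_0\}$. Then $\mathbb E\,\mathcal N\le1+\tau$.*

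*Proof.* *Step 1: parametrization.* Let $T=(\mathrm{Id}+\partial R)^{-1}$ be the proximal map of $R$. We have $\eta\in\partial R(g)$ if and only if $g=T(g+\eta)$. The map $T$ is $1$-Lipschitz and is the gradient of a convex function. So $A=T'(y)$ exists for almost every $y$, is symmetric, and satisfies $0\preceq A\preceq\mathrm{Id}$.

Let $\sigma$ be a product of $n$ intervals, each chosen among $(-\infty,-1)$, $(-1,1)$, and $(1,\infty)$. On $\sigma$ the pixelwise map $\psi$ has an inverse $\psi_\sigma^{-1}$. Define the compact set

$$
Y_\sigma=\{g+\psi(f-g):(f,g)\in\mathcal A_0,\ f-g\in\sigma\}
$$

and the maps

$$
\begin{aligned}
F_\sigma(y)&=T(y)+\psi_\sigma^{-1}\big(y-T(y)\big),\\
\widetilde F_\sigma(y)&=T(y)+\psi_\sigma^{-1}\big(y-T(y)+54\,\Pi T(y)\big).
\end{aligned}
$$

The map $y\mapsto(F_\sigma(y),T(y))$ is a bijection from $Y_\sigma$ onto the pairs in $\mathcal A_0$ with $f-g\in\sigma$. The point $\widetilde F_\sigma(y)$ is a datum for which $T(y)$ is critical after the penalty $27\|\Pi g\|_2^2$ has been added to the energy.

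For a pair in $\mathcal A_0$, we have $|f_i-g_i|\le n\ell+1$ and $\big||f_i-g_i|-1\big|\ge n^{-2}$. Hence $|\psi'|\ge n^{-3}$ within distance $n^{-4}$ of $f_i-g_i$. Since $\|\Pi g\|_2\le\tau_0$, both maps are defined and locally Lipschitz near $Y_\sigma$, and

$$
\|\widetilde F_\sigma(y)-F_\sigma(y)\|_\infty\le54n^3\tau_0=O(\tau)\qquad(y\in Y_\sigma). \tag{4.3}
$$

*Step 2: the penalized maps are jointly injective.* Suppose that $\widetilde F_\sigma(y)=\widetilde F_{\sigma'}(y')=\tilde f$, with $y\in Y_\sigma$ and $y'\in Y_{\sigma'}$. Put $g=T(y)$ and $g'=T(y')$. Then

$$
y-g=\psi(\tilde f-g)-54\,\Pi g\in\partial R(g),
$$

and the same holds for $y',g'$. The vector $v=F_\sigma(y)-g^*$ satisfies (N4). By (4.3), the segment between $\tilde f-g$ and $\tilde f-g'$ is within $2/\ell$ of $v$ in the maximum norm. Monotonicity and Lemma 4.1 give

$$
0\le\big\langle(y'-g')-(y-g),\,g'-g\big\rangle\le-\tfrac16\|g'-g\|_2^2 .
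$$

Hence $g=g'$ and $y=y'$. Since $\tilde f-g$ belongs to both $\sigma$ and $\sigma'$, we also have $\sigma=\sigma'$.

*Step 3: comparison of Jacobians.* Let $y\in Y_\sigma$ be a point of differentiability of $T$ as in Step 1. Let $D$ and $\widetilde D$ be the diagonal matrices formed by $\psi'$ at $F_\sigma(y)-T(y)$ and at $\widetilde F_\sigma(y)-T(y)$. The chain rule gives

$$
F_\sigma'=D^{-1}\big(DA+\mathrm{Id}-A\big),\qquad
\widetilde F_\sigma'=\widetilde D^{-1}\big((\widetilde D+54\,\Pi)A+\mathrm{Id}-A\big).
$$

By (4.3) and $|D_{ii}|\ge n^{-3}$, we have $\|\widetilde D-D\|\le\tau$ and $|\det\widetilde D|\le(1+\tau)|\det D|$.

First suppose that $A$ is invertible, and put $X=A^{-1}-\mathrm{Id}\succeq0$. By Lemma 4.1, the matrix $\Sigma=D+54\,\Pi+X$ satisfies $\Sigma\succeq\frac16\mathrm{Id}$. The same lemma gives $2D+54\,\Pi\succeq0$, and therefore

$$
-\Sigma\preceq D+X\preceq\Sigma .
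$$

The eigenvalues of $\Sigma^{-1/2}(D+X)\Sigma^{-1/2}$ thus lie in $[-1,1]$. Since also $\widetilde D+54\,\Pi+X\succeq(1-\tau)\Sigma$, we get

$$
|\det(D+X)|\le\det\Sigma\le(1+\tau)\det(\widetilde D+54\,\Pi+X).
$$

Multiplying by $\det A$, we obtain

$$
|\det F_\sigma'|\le(1+\tau)\,|\det\widetilde F_\sigma'|. \tag{4.4}
$$

The factor $1+\tau$ does not depend on $A$. So (4.4) extends to singular $A$ by continuity.

*Step 4: integration.* Let $\varphi$ be the density of $f$. Each partial derivative of $\log\varphi$ is bounded by $1$. Hence (4.3) gives $\varphi(F_\sigma(y))\le(1+\tau)\varphi(\widetilde F_\sigma(y))$ on $Y_\sigma$. By (4.2), (4.4), and Step 2,

$$
\mathbb E\,\mathcal N=\sum_\sigma\int_{Y_\sigma}\varphi(F_\sigma)\,|\det F_\sigma'|
\le(1+\tau)\sum_\sigma\int_{Y_\sigma}\varphi(\widetilde F_\sigma)\,|\det\widetilde F_\sigma'|
\le(1+\tau)\int\varphi=1+\tau. \qquad∎
$$

### 4.3. Existence and uniqueness of a solution

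We state the main result in the original units.

**Theorem 4.4.** *Assume (1.3), and let $Z=\#\{i:|f_i|>2\gamma n\}$. There is a constant $C$, depending only on $B$, such that the following hold with probability at least $1-C/\log n$.*

1. *Problem (1.1) has a unique global minimizer $\hat u$, and $\|K\hat u-Ku^*\|_\infty\le\gamma/\log n$.*
2. *There are exactly $2Z$ other critical points. They are constant images, two for each pixel $j$ with $|f_j|>2\gamma n$, with gray levels within $5\gamma\log n$ of $f_j$. Exactly one of each two is a local minimizer.*
3. *For the normalized energy (2.1), the set $\{E\le n\log n\}$ contains the zero image and contains no critical point other than the global minimizer.*

*As $n\to\infty$ under (1.3), the number of nonglobal local minimizers converges in distribution to a Poisson variable of mean $1/\pi$. The probability that $\hat u$ is the only critical point tends to $e^{-1/\pi}$.*

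*Proof.* We use the units of (2.1). Since $\mathbb E\,E(0)=\sum_i\log(4+(g_i^*)^2)\le Cn$, we have $E(0)\le n\ell$ with probability at least $1-C/\ell$. Intersect this event with those of Lemma 2.2 and Proposition 3.4, and remove the exceptional event of Lemma 4.2. The resulting event has probability at least $1-C/\ell$.

On this event, every critical point is near or far, by Lemma 3.1 and Proposition 3.3. A global minimizer has energy at most $n\ell$, so it is near. Every near critical point is counted by $\mathcal N$. Hence $\mathbb P(\mathcal N\ge1)\ge1-C/\ell$. By Proposition 4.3,

$$
\mathbb P(\mathcal N\ge2)\le\mathbb E\,\mathcal N-\mathbb P(\mathcal N\ge1)\le C/\ell .
$$

So, with probability at least $1-C/\ell$, there is exactly one near critical point, and it is the unique global minimizer. Proposition 3.4 gives the remaining assertions in 1–3.

Finally, $Z$ is a sum of $n$ independent indicators. Each has mean $(1+O(1/n))/(\pi n)$, uniformly in the pixel. This gives the Poisson limit. ∎

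### 4.4. Numerical method

Let $G(u)=\sum_i\rho((Ku)_i-f_i)$ be the data term in (2.1). The proximal gradient method is

$$
u^{k+1}=\arg\min_u\ \alpha J(u)+2\Big\|u-u^k+\tfrac14K\psi(Ku^k-f)\Big\|_2^2 . \tag{4.5}
$$

Each step is a convex denoising problem of the type introduced in [17].

**Corollary 4.5.** *Assume (1.3) and use the units of (2.1). With probability at least $1-C/\log n$, the iterates (4.5) converge to $\hat u$ from every $u^0$ with $E(u^0)\le n\log n$, including $u^0=0$. On the same event, for each fixed $a\ge0$ and $n\ge n_0(a,B)$,*

$$
E(u^k)-\min E\le n^{-a}\qquad\text{for all }k\ge n^{2a+12}.
$$

*Proof.* We work on the event in the proof of Theorem 4.4. The gradient of $G$ is $2$-Lipschitz. Comparing $u^{k+1}$ with $u^k$ in (4.5) gives

$$
E(u^{k+1})\le E(u^k)-\|u^{k+1}-u^k\|_2^2 .
$$

The optimality condition of (4.5) gives a vector

$$
e^{k+1}\in\alpha\partial J(u^{k+1})+K\psi(Ku^{k+1}-f),\qquad \|e^{k+1}\|_2\le6\|u^{k+1}-u^k\|_2 .
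$$

The iterates stay in the compact set $\{E\le n\ell\}$, and $e^k\to0$. Every cluster point is therefore critical, and so it equals $\hat u$.

If $k\ge n^{2a+12}$, some $j\le k$ has $\|e^j\|_2\le6\sqrt{n\ell/k}\le n^{-a-5}$. By Lemma 3.1, $u^j$ is almost critical. It is not far, since $E(u^j)\le n\ell$, and so it is near. The convexity of $J$, together with Lemma 4.1 on the segment from $u^j$ to $\hat u$, yields

$$
E(u^j)-E(\hat u)\le\langle e^j,u^j-\hat u\rangle+\tfrac{27}2\|\Pi K(u^j-\hat u)\|_2^2\le2n^{-a-3/2}+\tau .
$$

Since $E(u^k)\le E(u^j)$, the claim follows. ∎

## 5. Denoising and narrow blur

Theorem 4.4 covers every fixed $\lambda$ once the blur is wide enough. We now show that the growth of $w$ cannot simply be dropped.

Let $K$ be the identity, or a Gaussian blur of fixed width. Put $\Gamma=\sup_NJ(K^{-1}\mathbf 1_{\{0\}})$. For the identity, $\Gamma=2+\sqrt2$. For the Gaussian, $\Gamma$ is finite, because $1/\hat k$ is smooth and periodic and so has summable Fourier coefficients.

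**Proposition 5.1.** *Let $K$ be as above, let $\|u^*\|_\infty\le B\gamma$, and fix $\alpha=2\gamma/\lambda<1/\Gamma$. There are $c,C>0$, depending on $\alpha$ and $B$, such that, with probability tending to one, the energy (2.1) has at least $e^{cn}$ local minimizers with $E\le Cn$.*

*Proof.* We use the variable $g=Ku$. We have $|R(g)-R(g')|\le\alpha\Gamma\|g-g'\|_1$.

For a set $A$ of pixels, let $g^A$ minimize the energy under the constraints $|g_i-f_i|\le1$, $i\in A$. No constraint is active, since $|\psi(\pm1)|=1>\alpha\Gamma$. So $g^A$ is an unconstrained local minimizer. Comparison with $g=f\mathbf 1_A$ bounds its energy by

$$
\sum_i\rho(f_i)+\sum_{i\in A}|f_i|.
$$

By Chebyshev's inequality, the first sum is at most $C_1n$ with probability tending to one. The energy of $g^A$ is then at most $C_2n$, with $C_2=C_1+1$, whenever $\sum_A|f_i|\le n$.

Fix at least $n/3$ disjoint pairs $(i,j)$ of horizontally adjacent pixels. Let $\mathcal P_k$ consist of those with $2^k<f_i\le2^{k+1}$ and $|f_j|\le1$. For any fixed $k_0$, with probability tending to one,

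$$
c_1n2^{-k}\le|\mathcal P_k|\le C_3n2^{-k}\qquad(3\le k\le k_0),
$$

where $c_1$ and $C_3$ depend only on $B$.

Say that $g$ *fits* a pair if $|g-f|\le1$ at both of its pixels. If $g$ fits a pair in $\mathcal P_k$, then $|g_i-g_j|\ge2^{k-1}$. So an image that fits at least half of each of these classes has $J(g)\ge(k_0-2)c_1n/4$. On the other hand, energy at most $C_2n$ implies $J(g)\le J(u)\le C_2n/\alpha$. We fix $k_0$ so large that these two bounds are incompatible.

Now fix the data, and select each pair in $\mathcal P_3\cup\dots\cup\mathcal P_{k_0}$ independently with a small constant probability $\pi_0$. Let $A$ be the union of the selected pairs. We choose $\pi_0$ so that the mean of $\sum_A|f_i|$ is at most $n/2$. With probability at least $1/2$, the image $g^A$ is then a local minimizer of energy at most $C_2n$ that fits all the selected pairs.

Any given image of energy at most $C_2n$ misses at least half of some class. It therefore fits all the selected pairs with probability at most $(1-\pi_0)^{c_1n2^{-k_0-1}}$. A union bound shows that there are at least $e^{cn}$ such local minimizers. ∎

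The denoising parameters $\gamma=0.02$ and $\lambda=0.7$ used in [18] satisfy the hypothesis of Proposition 5.1.

## 6. Conclusion

Under (1.3), with probability tending to one, the nonconvex Cauchy deblurring model has a single critical point of low energy. This point is the global minimizer, and a standard descent method finds it without the penalty (1.2). The other critical points are constant images, counted exactly by the data values exceeding $2\gamma n$ in magnitude. For denoising with fixed $\lambda/\gamma>2(2+\sqrt2)$, the same model has exponentially many local minimizers of low energy.

Our error bound concerns $K\hat u$, and we make no claim about the distance from $\hat u$ to $u^*$. We have not determined how slowly the width $w$ may grow. The proof also uses periodic boundary conditions and, through Lemma 3.2, the Gaussian form of the blur.

## References

[1] K. Asgari, A. Montanari, and B. Saeed, *Local minima of the empirical risk in high dimension: General theorems and convex examples*, arXiv:2502.01953, 2025.

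[2] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., 40 (1987), pp. 803–847.

[3] B. Bollobás and I. Leader, *Edge-isoperimetric inequalities in the grid*, Combinatorica, 11 (1991), pp. 299–314.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[5] A. Elsener and S. van de Geer, *Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators*, arXiv:1802.09733, 2018.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[7] H. Ishikawa, *Exact optimization for Markov random fields with convex priors*, IEEE Trans. Pattern Anal. Mach. Intell., 25 (2003), pp. 1333–1336.

[8] Z. Li, T. Qi, and T. Zeng, *An improved boosted DC algorithm for nonsmooth functions with applications in image recovery*, arXiv:2602.04237, 2026.

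[9] P.-L. Loh, *Statistical consistency and asymptotic normality for high-dimensional robust M-estimators*, Ann. Statist., 45 (2017), pp. 866–896.

[10] A. Maillard, G. Ben Arous, and G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, arXiv:1912.02143, 2019.

[11] J.-J. Mei, Y. Dong, T.-Z. Huang, and W. Yin, *Cauchy noise removal by nonconvex ADMM with convergence guarantees*, J. Sci. Comput., 74 (2018), pp. 743–766.

[12] S. Mei, Y. Bai, and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Ann. Statist., 46 (2018), pp. 2747–2774.

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[14] C. Parenti, S. Bonettini, and M. Prato, *PnP-IPA: A provably convergent plug-and-play inexact proximal algorithm for nonconvex imaging problems*, arXiv:2607.10223, 2026.

[15] T. Pock, D. Cremers, H. Bischof, and A. Chambolle, *Global solutions of variational models with convex regularization*, SIAM J. Imaging Sci., 3 (2010), pp. 1122–1145.

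[16] J. A. Reeds, *Asymptotic number of roots of Cauchy location likelihood equations*, Ann. Statist., 13 (1985), pp. 775–784.

[17] L. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[18] F. Sciacchitano, Y. Dong, and T. Zeng, *Variational approach for restoring blurred images with Cauchy noise*, SIAM J. Imaging Sci., 8 (2015), pp. 1894–1922.

[19] P. Wang, M. Díaz, and L. Jiang, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384, 2026.

[20] R. Zhang, Y. Mei, J. Shi, and H. Xu, *Robustness and tractability for non-convex M-estimators*, arXiv:1906.02272, 2019.
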